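# One Norm for the Whole Run: A Short Convergence Proof for DUO

Claude

*Autonomous unpublished manuscript*

## Abstract

DUO trains a model with compressed gradients and compressed weight differences, and replaces each compressed gradient by its exact value one iteration later. Jia et al. proved that it attains the $\mathcal O(1/\sqrt T)$ rate of SGD on smooth non-convex functions. Their proof takes several pages, mostly spent on a recursion for the squared compression error.

We give a short proof that treats the whole random run as one vector. The triangle inequality then bounds the compression error directly, with no recursion to unroll, no Young parameters to tune, and no Lyapunov function. We recover the full theorem under the original assumptions, with the constants 6144 and 384 lowered to **1536** and **9**. The argument also covers randomized compressors and the **0-bit** variant of DUO.

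## 1 Introduction

Compression lowers the cost of communication in distributed training, but it separates the weights being optimized from the weights at which gradients are computed. A convergence proof has to control this gap. The gap grows with the gradients, while the bound on the gradients depends on the gap.

In DUO, proposed by Jia et al. [4] as an extension of SDP4Bit [3], two possibly biased compressors contribute to the gap. The main theorem of that paper [4, Theorem 4.6] shows that the rate of SGD survives both. We know of no other proof of it. The closest non-convex analyses [1, 2, 5, 11, 12] concern error feedback. Like [4], they estimate a squared error at each iteration and then combine the estimates over time.

*Is an error estimate for each iteration needed, when the theorem only concerns an average?* We show that it is not. This note makes three contributions:

- We bound the gap over the whole run by one chain of triangle inequalities.
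- We deduce the main theorem of [4], with smaller constants and without any auxiliary lemma.
- We include randomized compressors and the 0-bit variant, which [4] uses in experiments but excludes from its hypotheses.

## 2 Background and Motivation

### 2.1 The Fast-Slow Update

We study Algorithm 2 of [4]. It starts from a fixed point $\tilde w_0=w_0$, with $g_{-1}=0$ and learning rate $\eta$. For $t=1,2,\dots$ it computes

$$w_t=w_{t-1}-\eta g_{t-2}, \tag{1}$$

$$g_{t-1}=\nabla f(\tilde w_{t-1};\zeta_{t-1}), \tag{2}$$

$$w'_t=w_t-\eta\tilde g_{t-1}, \tag{3}$$

$$\tilde w_t=\tilde w_{t-1}+\mathcal C_w(w'_t-\tilde w_{t-1}). \tag{4}$$

The slow update (1) applies an exact gradient to the main weights. The fast update (3) applies a compressed gradient to a temporary copy. Note that $w_1=w_0=\tilde w_0$.

Table 1: Notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $w_t$ | main weights | $g_t$ | stochastic gradient, averaged over workers |
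| $w'_t$ | temporary weights | $\tilde g_t$ | compressed version of $g_t$ |
| $\tilde w_t$ | weights used for gradients | $\mathcal C_w$ | compressor for weight differences |
| $f^*$ | minimum of $f:\mathbb R^d\to\mathbb R$ | $F$ | $f(w_0)-f^*$ |

### 2.2 Proof Strategies for Error Feedback

When $\tilde g_t=g_t$, the method is EF21-P with stochastic gradients, which is classical error feedback in different variables [2]. Such methods are usually analyzed by the perturbed iterate approach [8]: prove descent for the uncompressed sequence, then bound the error. There are two common ways to do the second step.

**Unrolling.** Young's inequality gives a recursion for the squared error, which is expanded into a geometric sum [4, 5, 12]. Without a uniform bound on the gradients, this produces a double sum that must be rearranged and absorbed.

Unsquared error recursions also appear in [1, Lemma 1] and recently in [9], and both works unroll them. The non-convex analysis of [1] then squares the result at each iteration, and assumes uniformly bounded second moments.

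**Lyapunov Functions.** The analysis of EF21 [11] adds a suitable multiple of the squared error to the objective, so that the sum telescopes. This is the shortest existing strategy that we know. It avoids the double sum, but needs both the squared recursion and a matching multiplier.

### 2.3 Motivation

Squaring a recursion creates cross terms, and much of the work in these proofs goes into removing them. However, the quantity $\frac1T\sum_t\mathbb E\|\nabla f(w_t)\|^2$ is itself a squared norm. If we estimate in that norm, we can postpone squaring until only one term remains.

Estimating whole signals in norm is the idea behind the small-gain method of Zames [13], used in distributed optimization by Nedić, Olshevsky and Shi [10]. We borrow two more devices. One is to use the polarization identity in the descent step and keep both squared gradient terms, as in [6, 7]. The other is to choose the learning rate by balancing two terms, as in [12]. Our contribution is to combine these ideas into a short proof for DUO.

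## 3 The Trajectory Framework

### 3.1 The Trajectory Norm

Fix $T\ge1$. A *trajectory* is a sequence $\mathbf u=(u_1,\dots,u_T)$ of random vectors in $\mathbb R^d$ with finite second moments. We use the $L^2$ inner product and its norm:

$$\langle\mathbf u,\mathbf v\rangle_T=\frac1T\sum_{t=1}^T\mathbb E\langle u_t,v_t\rangle,\qquad \|\mathbf u\|_T=\sqrt{\langle\mathbf u,\mathbf u\rangle_T}.$$

The maps $\nabla f$ and $\mathcal C_w$ act on a trajectory entry by entry.

### 3.2 The Trajectories of DUO

With $t$ running from $1$ to $T$, put

$$\mathbf w=(w_t),\qquad \tilde{\mathbf w}=(\tilde w_{t-1}),\qquad \mathbf g=(g_{t-1}),\qquad \tilde{\mathbf g}=(\tilde g_{t-1}).$$

The gap $e_t=w_t-\tilde w_{t-1}$ and its shift by one iteration are

$$\mathbf e=(e_1,\dots,e_T),\qquad \mathbf e^+=(e_2,\dots,e_{T+1}).$$

The gap starts at zero, so shifting cannot decrease its norm. On the other hand, one step of DUO contracts the gap, up to a multiple of $\eta\|\mathbf g\|_T$. These two facts together bound the gap.

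## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 4.1** (Compression)**.** There are $\delta_w\in(0,1]$ and $\delta_g\in[0,1]$ such that, for all $v$ and $t$,

$$\|\mathcal C_w(v)-v\|^2\le(1-\delta_w)\|v\|^2,\qquad \|\tilde g_t-g_t\|^2\le(1-\delta_g)\|g_t\|^2.$$

For a randomized compressor, the inequality need only hold in expectation, conditional on everything generated before it is called.

**Assumption 4.2** (Smoothness)**.** The gradient of $f$ is $L$-Lipschitz, with $L>0$. In particular, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

**Assumption 4.3** (Noise)**.** Each sample $\zeta_t$ is independent of everything generated before it. There are $\rho,\sigma\ge0$ such that, for every $w$,

$$\mathbb E\,\nabla f(w;\zeta_t)=\nabla f(w),\qquad \mathbb E\|\nabla f(w;\zeta_t)-\nabla f(w)\|^2\le\rho\|\nabla f(w)\|^2+\sigma^2.$$

These are Assumptions 4.3–4.5 of [4], relaxed to allow randomized compressors and $\delta_g=0$. The value $\delta_g=0$ admits $\tilde g_t=0$, which is the 0-bit variant.

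### 4.2 Convergence Analysis

Define

$$\alpha=\frac{10(1-\delta_g)+8}{\delta_w},\qquad \eta_0=\sqrt{\frac{\delta_w}{96\alpha L^2(\rho+1)^2}},\qquad \kappa(\eta)=L\eta+\frac{36L^2\eta^2}{\delta_w^2}.$$

The constant $\alpha$ and the learning-rate threshold $\eta_0$ are those of [4].

**Theorem 4.4** (Convergence of DUO)**.** *Let Assumptions 4.1–4.3 hold and let $T\ge1$. For every $\eta\in(0,\eta_0]$, the iterates (1)–(4) satisfy*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le\frac{2F}{\eta T}+\kappa(\eta)\sigma^2. \tag{5}$$

*Moreover, there is a learning rate $\eta\in[0,\eta_0]$, positive whenever $F>0$, for which*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le\max\left\{\frac{F\sqrt{1536\,\alpha L^2(\rho+1)^2}}{T\sqrt{\delta_w}},\ \frac{\sqrt{9L\sigma^2(4\alpha\eta L+\delta_w)F}}{\sqrt{T\delta_w}}\right\}. \tag{6}$$

Appendix A contains the complete proof. The bound in [4, Theorem 4.6] is the *sum* of the two terms in (6), with 6144 in place of 1536 and 384 in place of 9. It therefore follows from (6).

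**Remark 4.5** (The quantifier on $\eta$)**.** The condition $\eta\le\eta_0$ in [4, Theorem 4.6] refers to a suitably chosen learning rate, which the proof there obtains from an existence lemma. That bound cannot hold for all smaller rates.

To see this, take $f(w)=w^2/2$, $w_0=1$, exact gradients and no compression. Then $w_t=(1-\eta)^{t-1}$, so for fixed $T$ the left side tends to $1$ as $\eta\to0$. The bound of [4] is less than $111/T$, a contradiction for $T\ge111$. The statement valid for every $\eta\in(0,\eta_0]$ is (5).

## 5 Comparison with Earlier Proofs

Table 2 compares the steps required. The middle column describes a direct adaptation of the strategy of [11] to DUO, rather than a published proof.

Table 2: Steps used to prove convergence of DUO.

| Step | Proof in [4] | Lyapunov strategy | This note |
|---|---|---|---|
| Recursion for the squared error | yes | yes | no |
| Young-type splitting of cross terms | six uses, two with tuned parameters | yes | no |
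| Unrolling and exchange of sums | yes | no | no |
| Potential with a chosen multiplier | no | yes | no |

The original proof also tracks three conditions on $\eta$ and imports a tuning lemma from [12]. Ours checks the single condition $(\rho+1)\kappa(\eta)\le1$ and chooses $\eta$ directly.

The simplification has a limit. Unrolling bounds the gap at each iteration, while our argument controls its average, which is all that the theorem needs. As in [4], the analysis concerns SGD and does not cover adaptive optimizers.

## 6 Conclusion

Measured over the whole run, the compression error of DUO satisfies one linear inequality. Solving it and adding the resulting estimate to the usual descent inequality proves the convergence theorem of Jia et al., with smaller constants and slightly weaker assumptions on the compressors.

## References

[1] Dan Alistarh, Torsten Hoefler, Mikael Johansson, Sarit Khirirat, Nikola Konstantinov, and Cédric Renggli. The convergence of sparsified gradient methods. In *NeurIPS*, 2018.

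[2] Kaja Gruntkowska, Alexander Tyurin, and Peter Richtárik. EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression. In *ICML*, 2023.

[3] Jinda Jia, Cong Xie, Hanlin Lu, et al. SDP4Bit: Toward 4-bit communication quantization in sharded data parallelism for LLM training. In *NeurIPS*, 2024.

[4] Jinda Jia, Cong Xie, Fanjiang Ye, Hao Feng, Hanlin Lu, Daoce Wang, Haibin Lin, Zhi Zhang, and Xin Liu. DUO: No compromise to accuracy degradation. In *NeurIPS*, 2025.

[5] Sai Praneeth Karimireddy, Quentin Rebjock, Sebastian U. Stich, and Martin Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*, 2019.

[6] Zhize Li, Hongyan Bao, Xiangliang Zhang, and Peter Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

[7] Xiangru Lian, Yijun Huang, Yuncheng Li, and Ji Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. In *NeurIPS*, 2015.

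[8] Horia Mania, Xinghao Pan, Dimitris Papailiopoulos, Benjamin Recht, Kannan Ramchandran, and Michael I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4), 2017.

[9] Alireza Moayedikia. Dimension-free buffer bounds for compressed-momentum error feedback. *arXiv:2611.25463*, 2026.

[10] Angelia Nedić, Alex Olshevsky, and Wei Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

[11] Peter Richtárik, Igor Sokolov, and Ilyas Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*, 2021.

[12] Sebastian U. Stich and Sai Praneeth Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. *arXiv:1909.05350*, 2019.

[13] George Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11(2), 1966.

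## A Proofs

**Theorem 4.4** (Convergence of DUO, restated)**.** *Under Assumptions 4.1–4.3, inequality (5) holds for every $\eta\in(0,\eta_0]$. Inequality (6) holds for some $\eta\in[0,\eta_0]$, which is positive if $F>0$.*

*Proof.* Fix $\eta\in(0,\eta_0]$ and write $\kappa=\kappa(\eta)$. All iterates and gradients have finite second moments, by induction on $t$: the gradient $\nabla f$ grows at most linearly, and Assumptions 4.1 and 4.3 preserve square integrability. So every norm below is finite.

**The gap.** Let $\boldsymbol\Delta=\mathbf e-\eta\tilde{\mathbf g}$, whose entries $w'_t-\tilde w_{t-1}$ are the inputs to $\mathcal C_w$. By (1) and (4),

$$\mathbf e^+=\mathbf e-\eta\mathbf g-\mathcal C_w(\boldsymbol\Delta)=\big(\boldsymbol\Delta-\mathcal C_w(\boldsymbol\Delta)\big)+\eta(\tilde{\mathbf g}-\mathbf g).$$

Assumption 4.1 gives $\|\tilde{\mathbf g}-\mathbf g\|_T\le\|\mathbf g\|_T$ and $\|\boldsymbol\Delta-\mathcal C_w(\boldsymbol\Delta)\|_T\le\sqrt{1-\delta_w}\,\|\boldsymbol\Delta\|_T$. By the triangle inequality,

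$$
\begin{aligned}
\|\mathbf e\|_T&\le\|\mathbf e^+\|_T &&\triangleright\ e_1=0\\
&\le(1-\delta_w/2)\,\|\mathbf e-\eta\tilde{\mathbf g}\|_T+\eta\|\mathbf g\|_T &&\triangleright\ \sqrt{1-\delta_w}\le1-\delta_w/2\\
&\le(1-\delta_w/2)\,\|\mathbf e\|_T+3\eta\|\mathbf g\|_T. &&\triangleright\ \|\tilde{\mathbf g}\|_T\le2\|\mathbf g\|_T
\end{aligned}
$$

Thus $\|\mathbf e\|_T\le(6\eta/\delta_w)\|\mathbf g\|_T$. Since $\mathbf e=\mathbf w-\tilde{\mathbf w}$ and $\nabla f$ is $L$-Lipschitz,

$$\|\nabla f(\mathbf w)-\nabla f(\tilde{\mathbf w})\|_T^2\le\frac{36L^2\eta^2}{\delta_w^2}\|\mathbf g\|_T^2. \tag{7}$$

**Descent.** Smoothness and (1) give

$$\eta\langle\nabla f(w_t),g_{t-1}\rangle\le f(w_t)-f(w_{t+1})+\frac{L\eta^2}{2}\|g_{t-1}\|^2.$$

Sum over $t=1,\dots,T$, use $f(w_1)-f(w_{T+1})\le F$, and take expectations. Both $w_t$ and $\tilde w_{t-1}$ are determined before $\zeta_{t-1}$ is drawn, so on the left we may replace $g_{t-1}$ by $\nabla f(\tilde w_{t-1})$. Multiplying by $2/(\eta T)$ gives

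$$2\langle\nabla f(\mathbf w),\nabla f(\tilde{\mathbf w})\rangle_T\le\frac{2F}{\eta T}+L\eta\|\mathbf g\|_T^2. \tag{8}$$

Add (7) and (8). The inner products cancel, leaving

$$
\begin{aligned}
\|\nabla f(\mathbf w)\|_T^2+\|\nabla f(\tilde{\mathbf w})\|_T^2&\le\frac{2F}{\eta T}+\kappa\|\mathbf g\|_T^2\\
&\le\frac{2F}{\eta T}+\kappa\sigma^2+(\rho+1)\kappa\,\|\nabla f(\tilde{\mathbf w})\|_T^2. &&\triangleright\ \text{Assumption 4.3}
\end{aligned}
$$

Since $\alpha\ge8/\delta_w$ and $\eta\le\eta_0$, we have $(\rho+1)L\eta\le\delta_w/\sqrt{768}\le\delta_w/27$. Hence $(\rho+1)\kappa\le\frac1{27}+\frac{36}{27^2}<1$. The left side absorbs the last term, which proves (5).

**The learning rate.** If $F=0$, then $w_0$ is a minimizer and $\eta=0$ gives (6). Otherwise take the largest $\eta\in(0,\eta_0]$ such that

$$\kappa(\eta)\sigma^2\le\frac{2F}{\eta T}. \tag{9}$$

It exists because $\eta\kappa(\eta)$ is continuous and vanishes at $0$. For this choice, (5) gives $\|\nabla f(\mathbf w)\|_T^2\le4F/(\eta T)$.

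If $\eta=\eta_0$, then $4F/(\eta T)$ is the first term in (6). If $\eta<\eta_0$, then equality holds in (9), and

$$\left(\frac{4F}{\eta T}\right)^2=\frac{8F\kappa(\eta)\sigma^2}{\eta T}=\frac{L\sigma^2F}{T}\left(8+\frac{288L\eta}{\delta_w^2}\right)\le\frac{9L\sigma^2(4\alpha\eta L+\delta_w)F}{T\delta_w},$$

again by $\alpha\ge8/\delta_w$. So $4F/(\eta T)$ is at most the second term in (6). $\square$
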